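\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\title[Sharp Scaling Laws for R-Tipping]{Sharp Scaling Laws for R-Tipping of Rigidly Shifting Systems in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For the ODE $\dot x=f(x+\lambda(t))$ in $\R^n$, let $m_c(L)$ be the threshold speed below which no forcing of arclength at most $L$ can tip the system away from a hyperbolic attracting rest point. We assume that $f$ is $C^2$, that the basin is not all of $\R^n$, and that either the basin is bounded or $f$ is dissipative. As $L\to\infty$ the threshold tends to a limit $\mu>0$, and we prove that $e^{-CL}\le m_c(L)-\mu\le CL^{-4/(n+3)}$. The exponent $4/(n+3)$ is best possible for $C^2$ vector fields in every dimension. For an open and dense set of smooth dissipative gradient systems only two laws occur: an inverse-square law $m_c(L)-\mu\sim\pi^2\mu^2/(qL^2)$, with $q$ given explicitly at one point of phase space, and an exponential law. The exponential law is impossible for scalar equations, but it holds on a nonempty open set of potentials whenever $n\ge2$.
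\end{abstract}

\maketitle

Rate-induced tipping, or R-tipping, occurs when an external input moves an attractor too quickly for the state to follow \cite{AWVC,APW,WXA}. A critical rate is usually computed for one chosen input profile. Zhang \cite{Z} (see also \cite{Zthesis}) asked for a speed limit that is safe for \emph{every} profile of a given arclength $L$, and found it for scalar equations $\dot x=f(x+\lambda(t))$. This threshold $m_c(L)$ decreases to a positive limit $\mu$. The difference $m_c(L)-\mu$ is the extra speed that a system can tolerate because the disturbance goes only so far.

We determine the size of this margin for large $L$ in $n$ dimensions. Here there is no formula for $m_c$, and a forcing can turn, pause, and let the flow carry the state to a more vulnerable place. Theorem \ref{thm:gradient} shows that a generic smooth dissipative gradient system obeys either an inverse-square law or an exponential law, and that both are robust when $n\ge2$. Under the exponential law, a cap on the arclength gives far less protection than in any scalar model. Theorem \ref{thm:general} treats all $C^2$ vector fields that are dissipative or have a bounded basin. It shows that the slowest possible decay has exponent $4/(n+3)$.

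The limit $\mu$ is the intensity of attraction of Meyer and McGehee \cite{MM}. It is also the amplitude at which bounded noise first permits escape \cite{YW}. The related bifurcations of invariant sets were classified in dimensions one and two by Homburg and Young \cite{HY}. For maps, they have been linked to local and global bifurcations of a boundary map \cite{K,LRT}. Ritchie, Karabacak and Sieber \cite{RKS} derived an inverse-square law for a prescribed slow overshoot of a fold. In our problem neither the route nor the presence of a fold is given in advance. Volume arguments bound the waiting times of reachable sets in incompressible or nearly incompressible flows \cite{BIN,Coo}, whereas our flows trap the state at all speeds below $\mu$. We know of no earlier rate for $m_c(L)-\mu$ when $n\ge2$.

After two examples and the formal setting, we treat gradient systems first and general vector fields second.

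\section{Introductory Examples}

\subsection{Scalar Prototype}

\begin{example}\label{ex:scalar}
Let $n=1$ and let the attractor $a$ have basin $(-\infty,\beta)$. By \cite{Z}, a ramp of constant slope is optimal, $\mu=\max_{[a,\beta]}|f|$, and $m_c$ is determined by
\[
L=\int_a^\beta\frac{m_c\,dx}{m_c+f(x)}.
\]
For $f(x)=x^2-1$ this gives $m_c(L)-1\sim\pi^2/L^2$. For any $C^2$ function $f$ we have $0\le\mu+f(x)\le C(x-z)^2$ on $[a,\beta]$, where $z$ is a point with $f(z)=-\mu$. Hence
\[
cL^{-2}\le m_c(L)-\mu\le CL^{-1}\qquad\text{for large }L.
\]
The lower bound holds because the state has no way around $z$.
\end{example}

\subsection{Planar Prototype}

\begin{example}\label{ex:planar}
Let $f=-\nabla V$, where $\theta>0$ is small and
\[
V(y_1,y_2)=\frac{y_1^4}{4}-\frac{y_1^2}{4}\,\alpha(y_2)+y_2+\frac{y_2^2}{20}+\theta y_2^8,
\qquad \alpha(s)=1+s^2+s^3.
\]
The attractor lies on the axis $y_1=0$, near $y_2=-10$. As one climbs this axis it steepens and turns into a ridge, flanked by the valleys $y_1^2=\alpha(y_2)/2$. Ridge and valleys all have $|\nabla V|=1$ at $y_2=0$. Beyond that line the valleys flatten out and lead to saddles.

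A forcing of any speed above $1$ can push the state up the ridge to $y_2=0$, let it slide sideways into a valley, and then push it on to a saddle. Along this route the state never has to creep through a smooth maximum of the slope. We will see that $\mu=1$ and that, for almost every small $\theta$,
\[
e^{-CL}\le m_c(L)-1\le e^{-cL}\qquad\text{for large }L.
\]
\end{example}

\section{Formal Setting}

Throughout, $f:\R^n\to\R^n$ is $C^2$, and $a$ is a hyperbolic attracting rest point with basin $D\ne\R^n$. We assume that either $D$ is bounded or $f$ is \textbf{dissipative}, meaning that $f(y)\cdot y/|y|\to-\infty$ as $|y|\to\infty$. Norms are Euclidean, and $B(z,\rho)$ is a closed ball. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Tipping in Co-Moving Coordinates}

A \textbf{forcing} is a Lipschitz function $\lambda:\R\to\R^n$ with $\lambda(-\infty)=0$ and finite \textbf{arclength} $\int|\dot\lambda|\,dt$. As in \cite{Z}, the substitution $y=x+\lambda$, $u=\dot\lambda$ turns $\dot x=f(x+\lambda(t))$ into
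\begin{equation}\label{eq:control}
\dot y=f(y)+u(t).
\end{equation}
A \textbf{trajectory} is a solution of \eqref{eq:control} with $u\in L^\infty$. By its \textbf{speed} and \textbf{arclength} we always mean those of the forcing, namely $\|u\|_\infty$ and $\int|u|\,dt$.

\begin{definition}
A forcing \textbf{induces tipping} if a solution of \eqref{eq:control} with $y(-\infty)=a$ fails to converge to $a$ in forward time. We call such a solution a \textbf{tipping trajectory}. The \textbf{threshold speed} $m_c(L)$ is the infimum of the speeds of the forcings of arclength at most $L$ that induce tipping.
\end{definition}

\begin{problem}\label{prob}
An \textbf{escape} is a trajectory on a compact time interval that starts at $a$ and ends on first reaching $\partial D$. Given $M>0$, find the least duration $T(M)$ of an escape of speed at most $M$.
\end{problem}

Define the \textbf{intensity} by $\mu=\inf\{M:T(M)<\infty\}$. It is finite because a straight segment can be followed at some speed. It is positive because a small Lyapunov ellipsoid around $a$ traps all trajectories of small speed.

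Fix a large closed ball $\Omega$. If $D$ is bounded we take $\Omega\supset D$. Otherwise we take $\Omega$ centered at the origin, with $f(y)\cdot y/|y|<-4\mu$ on and outside its boundary. In either case a trajectory of speed at most $4\mu$ that starts in $D\cap\Omega$ stays in $\Omega$ until it leaves $D$. Let $\Lambda\ge1$ bound $|f|$, $|Df|$ and $|D^2f|$ within distance $2$ of $\Omega$. The function $T$ is nonincreasing. For $\mu<M\le2\mu$, Problem \ref{prob} has a minimizer by Filippov's compactness theorem \cite{Vin}.

\subsection{Steering}

\begin{proposition}\label{prop:steer}
\textup{(a)} Consider a trajectory of duration $\ell$ that stays within distance $1$ of $\Omega$. Its endpoints can be moved by any vectors of length at most $\sigma\le1$, changing $y$ by at most $\sigma$ and $u$ by at most $(2/\ell+\Lambda)\sigma$.

\textup{(b)} A compact $C^1$ arc with unit tangent $e$ can be traversed in finite time at speed less than $M$, provided that $|f|^2-(f\cdot e)_+^2<M^2$ along it.
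\end{proposition}

\begin{proof}
For (a), add an affine function of $t$ to the trajectory. For (b), move with velocity $((f\cdot e)_++\sigma)e$, where $\sigma>0$ is small.
\end{proof}

Apply (a) to the constant orbit at $a$ and to unforced orbits in the invariant set $\partial D$. We obtain $r\in(0,1]$ with two properties. Every point of $B(a,2r)$ can be reached from $a$ in time $1$ at speed at most $\mu/4$. From every point of $D\cap\Omega$ within distance $r$ of $\partial D$, one can reach $\partial D$ at speed at most $\mu/4$. Put
\[
K=\{y\in D\cap\Omega:\dist(y,\partial D)\ge r\}.
\]

\begin{proposition}\label{prop:basic}
\textup{(a)} If $L\ge M\,T(M)$, then $m_c(L)\le M$.

\textup{(b)} A tipping trajectory of speed at most $2\mu$ comes arbitrarily close to $\partial D$ while it is still in $D\cap\Omega$.

\textup{(c)} For large $L$ we have $m_c(L)\ge\mu+e^{-CL}$.
\end{proposition}

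\begin{proof}
For (a), extend the control of an escape by zero. The state then remains in $\partial D$ forever.

Let $K'\subset D$ be compact and let $\varrho>0$. By uniform attraction and Gronwall's inequality, there are $\tau,c>0$ such that
\begin{equation}\label{eq:window}
y(t)\in K'\ \text{ and }\ \int_t^{t+\tau}|u|\le c\quad\Longrightarrow\quad|y(t+\tau)-a|<\varrho.
\end{equation}
So a trajectory of finite arclength that stays in $K'$ converges to $a$. This proves (b).

For (c), take a tipping trajectory of speed $M\le2\mu$ and arclength at most $L$. Let $t_1$ be the first time that $\dist(y,\partial D)=r$, and let $t_0$ be the last earlier time that $|y-a|=r$. By \eqref{eq:window} with $K'=K$ and $\varrho=r$, we have $t_1-t_0\le C(1+L)$. Solve backward from $y(t_1)$ with the control $(1-\theta)u$. By Gronwall's inequality, the new solution stays within distance $r$ of $y$ on $[t_0,t_1]$ when $\theta=e^{-C(1+L)}$ and $C$ is large. We can therefore join it to $a$ at one end and to $\partial D$ at the other, at speed at most $\mu/4$. Hence $(1-\theta)M\ge\mu$.
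\end{proof}

In particular, $m_c(L)\to\mu$ as $L\to\infty$.

\section{Gradient Version}

In this section $f=-\nabla V$, and $G=|\nabla V|$ is the \textbf{slope}. Let $\mathcal V$ be the set of $C^\infty$ Morse functions $V$ on $\R^n$ that have at least two critical points and for which $-\nabla V$ is dissipative, each with a marked local minimum $a$. Fix an integer $k\ge3$. A neighborhood of $V$ consists of the functions $V+U$ with $U$ smooth and small in the uniform $C^k$ norm, the marked minimum being continued from $a$.

\begin{lemma}\label{lem:compare}
Let $\tilde V$ be close enough to $V\in\mathcal V$. An escape of speed at most $2\mu$ for either system can be prolonged at both ends to a path from the attractor of the other system to a point outside its basin. The added arcs have speed at most $\mu/2$ for both systems. Consequently $\mu$ is continuous on $\mathcal V$.
\end{lemma}

\begin{proof}
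An unforced orbit in the basin boundary converges to a critical point other than the attractor. Follow this orbit until it is close to its limit, and then steer to the corresponding critical point of the other system by Proposition \ref{prop:steer}(a). Join the two attractors in the same way. It follows that $|\mu(\tilde V)-\mu(V)|\le\sup|\nabla\tilde V-\nabla V|$.
\end{proof}

\subsection{The Exponential Law}

\begin{lemma}\label{lem:exp}
If $V\in\mathcal V$ and $\mu$ is a regular value of $G$, then $m_c(L)\le\mu+e^{-cL}$ for large $L$.
\end{lemma}

\begin{proof}
We derive a differential inequality for $T$. Let $M>\mu$ be a point of differentiability of $T$ close to $\mu$, and let $y$ be an optimal escape on $[0,T(M)]$. All constants below are independent of $M$.

\emph{Step 1: the derivative of $T$.} There is a $C^1$ function $\psi\le T$ near $M$ with $\psi(M)=T(M)$ and $\psi'(M)=T'(M)$. Indeed, the error of the linear approximation of $T$ is at most $|m-M|\,\omega(|m-M|)$ for some continuous increasing $\omega$ with $\omega(0)=0$, and we subtract $\int_0^{2|m-M|}\omega$ from that approximation.

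Consider the system $\dot y=f(y)+mw$, $\dot m=0$, with control $|w|\le1$, fixed endpoints for $y$, and free final time $t_1$. Our escape, with $m=M$, is a local minimizer of $t_1-\psi(m)$. The Pontryagin maximum principle \cite{Vin} gives multipliers $p_0\ge0$, $p(t)$, $p_m(t)$, not all zero, such that $p\cdot w=|p|$ and
\begin{gather*}
\dot p=-Df(y)^Tp,\qquad p\cdot f(y)+M|p|=p_0,\\
\dot p_m=-|p|,\qquad p_m(0)=0,\qquad p_m(t_1)=p_0T'(M).
\end{gather*}
If $p_0=0$, the second line makes all the multipliers vanish. So we may take $p_0=1$, and then
\begin{equation}\label{eq:envelope}
-T'(M)=\int_0^{T(M)}|p|\,dt.
\end{equation}
Put $\nu=p/|p|$, $v=1/|p|$ and $\kappa=\nu\cdot Df(y)\nu$. Then
\begin{equation}\label{eq:extremal}
\dot y=f+M\nu,\qquad\dot\nu=\kappa\nu-Df^T\nu,\qquad v=\nu\cdot\dot y,\qquad\dot v=\kappa v.
\end{equation}
Since $\nabla V=M\nu-\dot y$, we also have
\begin{equation}\label{eq:energy}
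\frac{d}{dt}V(y)=Mv-|\dot y|^2.
\end{equation}

\emph{Step 2: $v$ is small on a long interval.} Fix $\eta\in(0,1]$, and suppose that $v(t)\ge\eta$ at some $t\ge1$. Then $v\ge\eta e^{-\Lambda}$ on $[t-1,t]$. Traverse this piece of the curve with velocity $(1-\theta)\dot y$ instead. The control required satisfies
\[
|M\nu-\theta\dot y|^2=M^2-2\theta Mv+\theta^2|\dot y|^2\le M^2-c_\eta
\]
for a suitable $\theta=\theta(\eta)\le1/2$. By Proposition \ref{prop:steer}(a), a ball of radius $c_\eta'$ around $y(t)$ can be reached by time $t+1$ at speed at most $M$. Since $y$ is optimal, it never visits this ball after time $t+1$.

Only boundedly many $c'_\eta$-separated points fit in $\Omega$. So the set $\{v\ge\eta\}$ is covered by boundedly many unit intervals. Hence $v<\eta$ on an interval $I$ of integer length at least $cT(M)-C$, where $c,C$ depend on $\eta$.

\emph{Step 3: $|p|$ becomes exponentially large.} We claim that there is $\sigma>0$ with the following property. If $M\le\mu+\sigma$ and $\int|\dot y|^2\le\sigma$ over a unit interval, then $|\kappa|\ge\sigma$ throughout that interval. Otherwise a limit gives a solution of the first two equations in \eqref{eq:extremal} with $M=\mu$, with $y$ constant, and with $\kappa=0$ at some time. Then $\nu=-f/\mu$ is constant, and so $Df^Tf=0$. This makes $y$ a critical point of $G$ with value $\mu$, contrary to assumption.

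Divide $I$ into unit intervals. Call one \emph{quiet} if $\int|\dot y|^2\le\sigma$ over it, and let $N$ be the number that are not quiet. The quiet ones form at most $N+1$ runs. On each run $\kappa$ has one sign, so $\int v\le\sigma^{-1}|\int\dot v|\le\eta/\sigma$. By \eqref{eq:energy},
\[
N\sigma\le\int_I|\dot y|^2\le2\max_\Omega|V|+2\mu\eta\Big(N+\frac{N+1}{\sigma}\Big).
\]
Choose $\eta$ so that $2\mu\eta(1+1/\sigma)\le\sigma/2$. Then $N\le C$, and some quiet run has length at least $cT(M)-C$. On this run $|p|\ge1$, and $|p|$ grows at exponential rate at least $\sigma$ in one of the two time directions. By \eqref{eq:envelope}, there is $T_0$ such that
\[
-T'(M)\ge e^{cT(M)}\qquad\text{whenever }T(M)\ge T_0.
\]

This holds for almost every $M$ near $\mu$. If $T(M)\ge T_0$, the nondecreasing function $e^{-cT}$ therefore has derivative at least $c$ almost everywhere on $(\mu,M)$, and so $e^{-cT(M)}\ge c(M-\mu)$. Thus $T(\mu+\eps)\le C\log(1/\eps)$ for small $\eps$. Proposition \ref{prop:basic}(a) finishes the proof.
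\end{proof}

\subsection{The Inverse-Square Law}

The intensity could equal a critical value of $G$ by coincidence. The next definition excludes this.

\begin{definition}
A nondegenerate critical point $z$ of $G$ with $G(z)>0$ is a \textbf{persistent bottleneck} if $\mu(\tilde V)=|\nabla\tilde V(\tilde z)|$ for all $\tilde V$ near $V$. Here $\tilde z$ is the critical point of $|\nabla\tilde V|$ that continues $z$.
\end{definition}

\begin{lemma}\label{lem:square}
Let $z$ be a persistent bottleneck of $V\in\mathcal V$. Put $\nu_0=\nabla V(z)/\mu$ and $H=D^2G(z)$. Then $H$ is positive definite on $\nu_0^\perp$, the number
\begin{equation}\label{eq:q}
q=-\frac{1}{2\,\nu_0\cdot H^{-1}\nu_0}
\end{equation}
is well defined and positive, and $m_c(L)-\mu\sim\pi^2\mu^2/(qL^2)$ as $L\to\infty$.
\end{lemma}

\begin{proof}
Normalize so that $z=0$ and $V(0)=0$. Since $0$ is a critical point of $G$,
\begin{equation}\label{eq:crit}
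Df(0)^T\nu_0=0,\qquad G(y)^2\le\mu^2+C|y|^2\quad\text{on }\Omega.
\end{equation}

\emph{Step 1: two consequences of persistence.} We find $b>0$, with $b|y|^2\le\mu/8$ on $\Omega$, such that:
\begin{itemize}
\item[(A)] for every small $\sigma>0$, some escape satisfies $|u|\le\mu+\sigma-b|y|^2$;
\item[(B)] no escape satisfies $\esssup(|u|-b|y|^2)<\mu$.
\end{itemize}
Let $U=V|y|^2+AV^3$ near $\Omega$, cut off farther away. On $\Omega$ we have $\nabla U=\beta(\nabla V+e)$, where
\[
\beta=|y|^2+3AV^2,\qquad\beta e=2Vy,\qquad|e|\le(3A)^{-1/2}.
\]
Choose $A$ so that $|e|\le\mu/2$. Because $\nabla U=O(|y|^2)$, the origin remains a critical point of the slope of $V\pm\eta U$, with value $\mu$. By persistence, both potentials have intensity $\mu$ when $\eta>0$ is small. We also require $\eta\beta\le1/2$ on $\Omega$, and we put $b=\mu\eta/4$.

After a change of time, a trajectory for $V\pm\eta U$ with control $\tilde u$ is a trajectory for $V$ with control
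\[
u=\frac{\tilde u\mp\eta\beta e}{1\pm\eta\beta}.
\]
With the upper sign, $|\tilde u|\le\mu+\sigma$ gives $|u|\le\mu+\sigma-\mu\eta\beta/4$. With the lower sign, $|u|\le\mu-\sigma+b|y|^2$ and $\sigma\le\mu/4$ give
\[
|\tilde u|\le(1-\eta\beta)(\mu-\sigma)+\tfrac34\mu\eta\beta\le\mu-\sigma.
\]
Together with Lemma \ref{lem:compare}, these two estimates prove (A) and (B).

\emph{Step 2: a barrier through the origin.} Let $P$ be the set of endpoints of trajectories from $a$ that satisfy $\esssup(|u|-b|y|^2)<\mu$. It contains $a$, it is open by Proposition \ref{prop:steer}(a), and it lies in $K$ by (B).

The escape in (A) must visit the ball $b|y|^2\le2\sigma$, since outside that ball its speed is at most $\mu-\sigma$. Consider its first and last visits and let $\sigma\to0$. We see that points arbitrarily close to $0$ can be reached from $a$ at speed less than $\mu$. Likewise, $\partial D$ can be reached at speed less than $\mu$ from points arbitrarily close to $0$.

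For large $A_1$, consider the two small open balls
\[
B_\pm=\{x:\pm\nu_0\cdot x>A_1|x|^2\}.
\]
Along the segment from $0$ to $x\in B_-$, the tangential component of $f$ is at least $(\mu A_1-\Lambda)|x|$. The same holds along the segment from $x\in B_+$ to $0$. By \eqref{eq:crit}, Proposition \ref{prop:steer}(b) applies with $M=\mu$ to each such segment, and hence to all segments close to it. Thus $B_-\subset P$, and (B) gives $B_+\cap P=\emptyset$. Let $W$ be the signed distance to $\partial P$, negative in $P$. The two tangent balls show that
\begin{equation}\label{eq:W}
W(x)=\nu_0\cdot x+O(|x|^2).
\end{equation}

Suppose that $s\cdot Hs\le0$ for some unit vector $s\perp\nu_0$. For small $t$, the segment with endpoints $ts\pm2A_1t^2\nu_0$ joins $B_-$ to $B_+$. On it, $G\le\mu+o(t^2)<\mu+b|y|^2$. Traversing it slowly would put a point of $B_+$ in $P$. So $H$ is positive definite on $\nu_0^\perp$.

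Let $\xi$ minimize $\frac12x\cdot Hx$ subject to $\nu_0\cdot x=1$, and call the minimum $-q$. Then $H\xi=-2q\nu_0$. As $H$ is invertible, $q\ne0$ and \eqref{eq:q} holds.

\emph{Step 3: the barrier can be crossed only near the origin.} We claim that every trajectory in $\Omega$ of speed at most $\mu+\eps$ satisfies
\begin{equation}\label{eq:barrier}
\frac{d}{dt}W(y)\le\eps-\frac b4|y|^2+CW(y)^2\qquad\text{almost everywhere.}
\end{equation}
Take a time at which $y$ and $W(y)$ are differentiable and $W(y)\ne0$. Write $y=x+W(y)\nu$, where $x$ is a nearest point of $\partial P$ and $|\nu|=1$. Comparing $|W(y)|$ with $|y-x|$ at nearby times gives $\frac{d}{dt}W(y)=\nu\cdot\dot y$.

Let $0<M'<\mu+b|x|^2$, and consider the solution through $x$ with the constant control $M'\nu$. It lies in $\overline P$ for small positive times and outside $P$ for small negative times. Since $x$ is a nearest point, for either sign of $W(y)$ we obtain $\nu\cdot f(x)+M'\le0$. Thus
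\[
\nu\cdot f(x)\le-\mu-b|x|^2.
\]
This inequality also controls the direction $\nu$, because it gives
\[
|f(x)+\mu\nu|^2\le G(x)^2-\mu^2\le C|x|^2.
\]
Hence $|\nu-\nu_0|\le C|x|$, and then $|Df(x)^T\nu|\le C|x|$ by \eqref{eq:crit}. Taylor's formula yields
\[
\nu\cdot f(y)\le-\mu-b|x|^2+C|x||W|+CW^2\le-\mu-\frac b4|y|^2+CW^2,
\]
which proves \eqref{eq:barrier} at such times.

On the set of times with $W(y)=0$, the derivative vanishes almost everywhere. So only those times with $b|y|^2>4\eps$ matter. At such a time, steering from a nearby point of $P$ shows that $y\in P$ immediately afterward. These times are therefore countable, and the claim follows.

\emph{Step 4: the arclength needed.} Fix a small $\theta>0$. Take a tipping trajectory of speed at most $M=\mu+\eps$, where $\eps\le\theta^2$. By Proposition \ref{prop:basic}(b) and $P\subset K$, there is a first time $t_2$ with $W=\theta$. Let $t_1$ be the last earlier time with $W=-\theta$.

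On $[t_1,t_2]$, inequality \eqref{eq:barrier} gives $\dot W\le-b|y|^2/8$ wherever $|y|\ge C_1\theta$. In particular $|y(t_1)|,|y(t_2)|\le C_1\theta$. If $\varrho\ge2C_1\theta$, a passage from $|y|=\varrho/2$ to $|y|=\varrho$ takes time at least $c\varrho$ and lowers $W$ by at least $c\varrho^3$. Hence $|y|\le C\theta^{1/3}$ on $[t_1,t_2]$. By \eqref{eq:W}, the height $h=V/\mu$ rises from below $-\theta/2$ to above $\theta/2$ during this interval.

Since $\dot h\le G(|u|-G)/\mu$ and $|u|\le M$, we have
\[
\dot h\le\frac{|u|}{\mu}(M-G)_+.
\]
Write $y=(\nu_0\cdot y)\xi+s$ with $s\perp\nu_0$. Then $\frac12y\cdot Hy=-q(\nu_0\cdot y)^2+\frac12s\cdot Hs$. Given $\gamma>0$, it follows that $G\ge\mu-(q+\gamma)h^2$ on $[t_1,t_2]$ once $\theta$ is small. If $q$ were negative, then $h$ could not rise from $\theta/4$ to $\theta/2$ for small $\eps$, although tipping is possible for every $\eps>0$. So $q>0$, and
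\begin{equation}\label{eq:fuel}
\int|u|\,dt\ge\int_{-\theta/2}^{\theta/2}\frac{\mu\,dh}{\eps+(q+\gamma)h^2}\sim\frac{\pi\mu}{\sqrt{(q+\gamma)\eps}}\qquad\text{as }\eps\to0.
\end{equation}

\emph{Step 5: a matching escape.} Let $0<\gamma<q$ and let $\theta$ be small. By Step 2, we can go from $a$ to $-\theta\xi\in B_-$, and from $\theta\xi\in B_+$ to $\partial D$, at speed less than $\mu$ and in a time independent of $\eps$. In between, put $y=\zeta\xi$ with
\[
\dot\zeta=\frac{\eps+(q-\gamma)\zeta^2}{1+\gamma}.
\]
On this segment $G\le\mu-(q-\gamma)\zeta^2$, and $\xi\cdot\nabla V/G$ is close to $1$. For small $\theta$ and $\eps$ we therefore have
\[
|u|=|\dot\zeta\xi+\nabla V|\le G+(1+\gamma)\dot\zeta\le\mu+\eps.
\]
Hence $T(\mu+\eps)\le C_\theta+(1+\gamma)\pi/\sqrt{(q-\gamma)\eps}$. Combine this with Proposition \ref{prop:basic}(a) and \eqref{eq:fuel}, and let $\gamma\to0$.
\end{proof}

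\begin{theorem}[Gradient Version]\label{thm:gradient}
In every dimension $n$, there is an open and dense subset of $\mathcal V$ on which exactly one of the following holds for $\dot x=-\nabla V(x+\lambda(t))$.
\begin{enumerate}
\item[(i)] The intensity $\mu$ is the slope at a persistent bottleneck and, with $q$ as in \eqref{eq:q},
\[
m_c(L)-\mu\sim\frac{\pi^2\mu^2}{q\,L^2}\qquad\text{as }L\to\infty.
\]
\item[(ii)] The intensity $\mu$ is a regular value of $|\nabla V|$, and there are $c,C>0$ with
\[
e^{-CL}\le m_c(L)-\mu\le e^{-cL}\qquad\text{for large }L.
\]
\end{enumerate}
Case \textup{(i)} holds on a nonempty open set for every $n$. Case \textup{(ii)} holds on a nonempty open set if and only if $n\ge2$.
\end{theorem}

\begin{proof}
The two laws follow from Lemmas \ref{lem:exp} and \ref{lem:square} and Proposition \ref{prop:basic}(c). Case (i) is open by definition. Case (ii) is open because $\mu$ is continuous and $G$ is proper.

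\emph{Density.} Given $V$, add $\ell\cdot y+\frac12y\cdot Sy$, cut off outside a neighborhood of $\Omega$, where $S$ is symmetric. On $\Omega$ the gradient of $\frac12G^2$ becomes $(D^2V+S)w$, with $w=\nabla V+\ell+Sy$. Varying $(\ell,S)$ while keeping $w$ fixed changes this vector by $(\delta S)w$, which is arbitrary when $w\ne0$. By parametric transversality, an arbitrarily small perturbation makes all critical points of $G$ in $\{\mu/2\le G\le2\mu\}$ nondegenerate.

These critical points are finite in number. On any small enough neighborhood $\mathcal U$ of the perturbed potential, their critical values $c_1,\dots,c_N$ vary continuously, and no other critical value can equal the intensity. The sets $\{\mu=c_i\}$ are closed in $\mathcal U$. If they do not cover $\mathcal U$, then (ii) holds somewhere in $\mathcal U$. If they do, then one of them has an interior point, and (i) holds there.

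\emph{Case \textup{(i)} occurs.} Take $V=\frac14(y_1^2-1)^2+\frac12(y_2^2+\dots+y_n^2)$ and $a=(1,0,\dots,0)$. The point $z=a/\sqrt3$ is a nondegenerate critical point of $G$. On the component of $\{V=V(z)\}$ that surrounds $a$ we have $1/3\le y_1^2\le5/3$ and
\[
G^2=(y_1^2-1)^2(y_1^2-\tfrac12)+\tfrac29.
\]
This has a unique minimum, at $z$, and the minimum is nondegenerate. So for nearby $\tilde V$, the point $\tilde z$ still minimizes the slope on its component of the level set. That component cannot be crossed outward at speed less than $|\nabla\tilde V(\tilde z)|$. On the polygonal path from the attractor through $\tilde z$ to the saddle, the slope is greatest at $\tilde z$. By Proposition \ref{prop:steer}(b), $z$ is a persistent bottleneck.

\emph{Case \textup{(ii)} occurs exactly when $n\ge2$.} For $n=1$, the intensity is a local maximum of $|V'|$. For $n=2$, take Example \ref{ex:planar}. The derivative $\partial_1V$ vanishes exactly on the axis and on the valleys. There $\partial_2V$ equals $g_1(y_2)$ and $g_2(y_2)$ respectively, where
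\[
g_1(s)=1+\frac{s}{10}+8\theta s^7,\qquad g_2=g_1-\frac{\alpha\alpha'}{8}.
\]
The function $g_1$ is increasing, and its zero gives the nondegenerate minimum $a$. If $s\le0$ and $\alpha(s)\ge0$, then $s>-3/2$, $\alpha\le6/5$ and $\alpha'\le15/4$, so $g_2>0$. On $[0,1]$ the function $g_2$ decreases from $1$ to a negative value, and its zero gives a saddle. The terms $y_1^4$ and $\theta y_2^8$ make the system dissipative.

On the line $y_2=0$ we have $\partial_2V\equiv1$. So the half-plane $y_2\le0$ lies in $D$ and cannot be left at speed less than $1$. Now follow the axis to the origin, the line $y_2=0$ to $y_1=2^{-1/2}$, and the valley to the saddle. Along this route $|f|^2-(f\cdot e)_+^2\le1$. Hence $\mu=1$.

Finally, consider $F=G^2$ as a function of $(y,\theta)$, at a point where $F=1$. We have $\partial_\theta F=16y_2^7\,\partial_2V$, which vanishes only in the following two cases.
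\begin{itemize}
\item If $y_2=0$, then $y_1^2\in\{0,1/2\}$, and $\partial_2F=1/5-y_1^2\ne0$.
\item If $\partial_2V=0$, then $\partial_1V=\pm1$, so $y_1\ne0$ and $\partial_2F=\mp y_1\alpha'(y_2)$. This is nonzero, because $\partial_2V=g_1\ne0$ at both zeros of $\alpha'$.
\end{itemize}
By parametric transversality, $1$ is a regular value of $G$ for almost every small $\theta$. In the same way the zeros of $g_2$ are simple for almost every $\theta$, and then $V$ is Morse. So (ii) holds. For $n>2$, add $\frac12(y_3^2+\dots+y_n^2)$ to $V$. This changes neither $\mu$ nor the critical values of $G$.
\end{proof}

\section{General Version}

We now drop both the gradient structure and the genericity. An escape may then be delayed at a great many places, and we must bound how many. The plan has two parts:
\begin{itemize}
\item At speed $\mu+\eps$, the reachable set must advance somewhere by a distance of order $\eps^{1/2}$ in each time interval of order $\eps^{-1/2}$. Otherwise its time average would be a barrier at a speed above $\mu$.
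\item Each such advance uses up a volume of order $\eps^{(n+1)/4}$.
\end{itemize}
Averaging in time is a familiar way to build subsolutions of convex Hamilton--Jacobi equations. The use of inscribed balls is suggested by the interior sphere property of reachable sets \cite{CF}.

\subsection{An Upper Bound on the Escape Time}

Let $M=\mu+\eps$, where $0<\eps\le\mu$. For $1\le t<T(M)$, let $R_t$ be the set of points reachable from $a$ at time $t$ with speed at most $M$. These are compact subsets of $D\cap\Omega$. They increase with $t$, because one can wait at $a$. Put $\rho=\min\{r,\mu/(6\Lambda)\}$ and
\[
E_t=\{z:B(z,\rho)\subset R_t\},\qquad d_t(x)=\dist(x,E_t)-\rho.
\]
The set $E_t$ is compact and contains $a$. The function $d_t(x)$ is $1$-Lipschitz in $x$ and nonincreasing in $t$. It equals $-\rho$ at $a$ and is positive on $\partial D$.

\begin{lemma}\label{lem:ball}
If $x\notin E_t$, there is a unit vector $\nu$ such that, for every $\xi\in\R^n$,
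\[
\limsup_{h\downarrow0}\frac{d_{t+h}(x+h\xi)-d_t(x)}{h}\le\nu\cdot\big(\xi-f(x-d_t(x)\nu)\big)-M.
\]
\end{lemma}

\begin{proof}
Let $z$ be a point of $E_t$ nearest to $x$, and let $\nu=(x-z)/|x-z|$. Then $x-d_t(x)\nu=z+\rho\nu$. We will translate the ball $B(z,\rho)$ inside the growing reachable set.

For $|\zeta|\le1$, put $b(\zeta)=(f(z+\rho\zeta)-f(z))\cdot\zeta$. Then $|b|\le\Lambda\rho$, $|\nabla b|\le2\Lambda\rho$ and $|D^2b|\le3\Lambda\rho$. Fix $M'\in(\mu,M)$ and define
\[
m=M'+b(\nu)-\nabla b(\nu)\cdot\nu,\qquad w=f(z)+\nabla b(\nu)+m\nu.
\]
Our choice of $\rho$ gives $m\ge3\Lambda\rho$. So for $|\zeta|=1$,
\[
M'+(f(z+\rho\zeta)-w)\cdot\zeta=b(\zeta)-b(\nu)-\nabla b(\nu)\cdot(\zeta-\nu)+\frac m2|\zeta-\nu|^2\ge0,
\]
with equality at $\zeta=\nu$.

For small times $s\ge0$, write $y=z+sw+\rho\zeta$ and use the feedback $u=M\zeta$. Since $M>M'$, the last inequality shows that $\zeta\cdot\dot\zeta>0$ when $|\zeta|=1$. So the region $|\zeta|\le1$ is backward invariant, and $|u|\le M$ in it. For small $h$, every point of $B(z+hw,\rho)$ is therefore reached from $B(z,\rho)$ in time $h$. Thus $z+hw\in E_{t+h}$, and
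\[
d_{t+h}(x+h\xi)\le d_t(x)+h\,\nu\cdot(\xi-w)+o(h).
\]
Now use $\nu\cdot w=M'+\nu\cdot f(z+\rho\nu)$ and let $M'\to M$.
\end{proof}

\begin{lemma}\label{lem:progress}
There is $c_0>0$ such that the following holds for small $\eps$. Put $\delta=c_0\sqrt\eps$ and $\tau=1/\delta$. If $t_0\ge1$ and $t_0+2\tau<T(M)$, then some point $x$ satisfies
\[
d_{t_0}(x)\ge0\qquad\text{and}\qquad d_{t_0+2\tau}(x)<d_{t_0}(x)-\delta.
\]
\end{lemma}

\begin{proof}
Suppose not. Take an escape $y(s)$ of speed at most $M-\eps/2$, of any duration, and put
\[
\varphi(s)=\frac1\tau\int_{t_0}^{t_0+\tau}d_t(y(s))\,dt.
\]
This Lipschitz function starts negative and ends positive. So there is a time $s$ at which
\[
0<\varphi(s)\le\delta^2,\qquad\varphi'(s)>0,\qquad\dot y(s)=f(x)+u,
\]
where $x=y(s)$ and $|u|\le M-\eps/2$. Since $d_{t_0}(x)\ge\varphi(s)>0$, our supposition shows that $d_t(x)$ varies by at most $\delta$ for $t\in[t_0,t_0+2\tau]$. Hence $|d_t(x)|\le2\delta<\rho$ for these $t$, and in particular $x\notin E_t$.

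Apply Lemma \ref{lem:ball} with $\xi=\dot y(s)$, and write $d=d_t(x)$. The vector $\nu$ depends on $t$. We compare it with a fixed unit vector $e$ such that $u=|u|e$:
\begin{gather*}
\nu\cdot u-M\le-\frac\eps2-\frac\mu4|\nu-e|^2,\\
\nu\cdot\big(f(x)-f(x-d\nu)\big)\le d\;e\cdot Df(x)e+2\Lambda|d||\nu-e|+\Lambda d^2.
\end{gather*}
Adding these and completing the square eliminates $\nu$. We obtain
\begin{equation}\label{eq:pointwise}
\limsup_{h\downarrow0}\frac{d_{t+h}(y(s+h))-d_t(x)}{h}\le-\frac\eps2+d_t(x)\;e\cdot Df(x)e+C\delta^2.
\end{equation}
The middle term on the right may be as large as $\delta$. However, its average over $[t_0,t_0+\tau]$ is $\varphi(s)\,e\cdot Df(x)e$, which is at most $\Lambda\delta^2$.

With $x'=y(s+h)$, we have
\[
\tau\varphi(s+h)=\int_{t_0}^{t_0+\tau}d_{t+h}(x')\,dt+\int_{t_0}^{t_0+h}\big(d_t(x')-d_{t+\tau}(x')\big)\,dt.
\]
The last integral is at most $h(\delta+2|x'-x|)$. The quotients in \eqref{eq:pointwise} are bounded above by the Lipschitz constant of $y$, so the reverse Fatou lemma applies. It gives
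\[
\varphi'(s)\le-\frac\eps2+\Lambda\delta^2+C\delta^2+\frac\delta\tau.
\]
The right side is negative when $c_0$ is small, which is a contradiction.
\end{proof}

\begin{lemma}\label{lem:time}
For $0<\eps\le\mu$ we have $T(\mu+\eps)\le C\eps^{-(n+3)/4}$.
\end{lemma}

\begin{proof}
By monotonicity we may take $\eps$ small. Let $N_t\subset\Omega$ be the open $\rho/2$-neighborhood of $E_t$. Take $t_0$ and $x$ as in Lemma \ref{lem:progress}, and put $\ell=\dist(x,E_{t_0})\ge\rho$. Some $z\in E_{t_0+2\tau}$ has $|x-z|<\ell-\delta$.

The ball $B(x,\ell-\rho/2)$ misses $N_{t_0}$. It contains a ball of radius $\rho/2$ whose center is within $\rho-\delta$ of $z$. So its intersection with $B(z,\rho/2)$ contains a cylinder of height $\delta/2$ and radius $c\sqrt\delta$. Hence
\[
\operatorname{vol}(N_{t_0+2\tau})\ge\operatorname{vol}(N_{t_0})+c\,\delta^{(n+1)/2}.
\]
At most $C\delta^{-(n+1)/2}$ disjoint intervals of length $2\tau=2/\delta$ can therefore fit in $[1,T(M))$. Thus $T(M)\le C\delta^{-(n+3)/2}$.
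\end{proof}

\subsection{Sharpness of the Exponent}

We construct a vector field in which the state can climb only along short radial segments, and loses height whenever it moves from one segment to the next. Arranging a critical set across many scales is an idea that goes back to Whitney \cite{Wh}.

\begin{lemma}\label{lem:sharp}
For every $n$ there is a $C^2$ vector field with bounded basin such that $\mu=1$ and
\[
m_c(L)-1\ge c\,L^{-4/(n+3)}(\log L)^{-2}\qquad\text{for large }L.
\]
\end{lemma}

\begin{proof}
Write $y=hs$ with $h=|y|$ and $s\in S^{n-1}$. Choose a smooth function $G_0$ with $G_0(h)=h$ near $0$, with $0<G_0\le1$ on $(0,3)$, with $G_0=1$ on $[1,2]$, and with $G_0(3)=0$. We take
\[
f(y)=-G(y)\,s,\qquad G(y)=G_0(h)+g(y),
\]
where $g\ge0$ is supported in $\{1<h<2\}$. Then $a=0$ and $D=\{h<3\}$.

For $1\le h\le2$ we have $|u|^2=(\dot h+G)^2+h^2|\dot s|^2$. In particular $\dot h\le|u|-1$ there, so $\mu\ge1$. At speed at most $M=1+\eps$, the same identity gives
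\begin{align}
\dot h&\le|u|-G\le\eps|u|,\label{eq:rise}\\
-\dot h&\ge M^{-1}\sqrt{G^2-M^2}\;|\dot s|\qquad\text{wherever }G>M.\label{eq:fall}
\end{align}
For $n=1$, take $g=0$. Then $\mu=1$, and by \eqref{eq:rise} tipping requires arclength at least $1/\eps$. From now on let $n\ge2$.

\emph{The function $g$.} Every closed set $Z$ has a regularized distance $\Delta$ \cite[Ch.~VI, \S2]{St}. This function is smooth off $Z$, is comparable to $\dist(\cdot,Z)$, and satisfies $|D^j\Delta|\le C\Delta^{1-j}$ for $j=1,2$. The constants depend only on $n$. Fix a bounded increasing function $\gamma$, smooth on $(0,\infty)$, with $\gamma(d)=d^2/\log(1/d)$ near $0$. Fix a cutoff $\chi\ge0$ supported in $(1,2)$ and equal to $1$ on $[5/4,7/4]$. Put $g=\chi(h)\gamma(\Delta)$. Near $Z$ we have $|Dg|=o(\Delta)$ and $|D^2g|=o(1)$, so $g$ is $C^2$.

\emph{The set $Z$.} We will choose constants $A$, $J\in\mathbb N$ and $k_0$, in that order. For $k\ge k_0$ put
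\[
w=2^{-k},\qquad\delta=Aw^2/\sqrt k.
\]
Take a path from the origin that visits every vertex of the grid of mesh $Jw$ in $[0,1/(2n)]^{n-1}$ exactly once. Divide each edge into $J$ equal parts, and lift the resulting points to the sphere by $\xi\mapsto(\xi,\sqrt{1-|\xi|^2})$. This gives points $s_0,\dots,s_N$, with $s_0$ the north pole and $N\ge cw^{1-n}$. In the spherical metric $d_S$,
\begin{equation}\label{eq:chain}
\begin{gathered}
d_S(s_i,s_{i+1})\le2w,\qquad d_S(s_i,s_j)\ge w\ \text{ if }i\ne j,\\
d_S(s_i,s_j)\ge Jw\ \text{ if }|i-j|>2J.
\end{gathered}
\end{equation}

A \emph{layer} is a shell $h_0\le h\le h_0+3\delta$ containing the segments
\[
\{hs_i:h_0+\delta\le h\le h_0+2\delta\},\qquad0\le i\le N.
\]
One of the two end segments, the \emph{entrance}, is extended to the inner sphere of the shell. The other, the \emph{exit}, is extended to the outer sphere. The $k$th \emph{slab} is a stack of $2\lceil k^{-2}/\delta\rceil$ layers whose entrances alternate between $s_0$ and $s_N$, beginning with $s_0$.

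Stack the slabs $k\ge k_0$ outward from $h=5/4$. For large $k_0$ they accumulate at a radius $h_\infty<7/4$. Let $Z$ be the closure of the union of all these segments, together with the points $hs_0$ for $h\in[1,5/4]\cup[h_\infty,2]$.

\emph{The intensity is $1$.} Let $M>1$. The segments of $Z$ can be climbed, since $G=1$ on them. Join the point $(h_0+2\delta)s_i$ to $(h_0+\delta)s_{i\pm1}$ by moving $s$ along a geodesic and lowering $h$ proportionally. This arc stays within $4w$ of $Z$, so on it $G^2\le1+C_1w^2/k$, with $C_1$ depending only on $n$. Its downward slope is at least $\delta/(4w)$. If we choose $A=4\sqrt{C_1}$, then along the arc
\[
|f|^2-(f\cdot e)_+^2\le\frac{G^2}{1+A^2w^2/(16k)}\le1.
\]
By Proposition \ref{prop:steer}(b), any finite number of slabs can be crossed at speed less than $M$. After enough slabs, $G<M$ on the rest of the ray through $s_0$. Hence $\mu=1$.

\emph{The arclength needed.} Let $k$ be large and put $\eps_k=c_2\delta^2/k$, with $c_2$ small. Take a tipping trajectory of speed at most $1+\eps_k$ and a layer in the middle third of the $k$th slab. Consider the time interval that ends at the first arrival on the outer sphere of the layer and begins at the last preceding visit to the inner sphere.

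Let $\Gamma_i$ be the cone $d_S(s,s_i)\le w/4$. On the inner sphere outside the entrance cone, $\dist(y,Z)\ge\delta$. So $g>\eps_k$ there, and $h$ must decrease. The same holds on the outer sphere outside the exit cone. The interval therefore begins in the entrance cone and ends in the exit cone.

In the layer and outside all the cones, $\dist(y,Z)\ge w/8$. There \eqref{eq:fall} gives $-\dot h\ge c_1wk^{-1/2}|\dot s|$, with $c_1$ depending only on $n$. So a direct passage from $\Gamma_i$ to another cone $\Gamma_j$ lowers $h$ by at least
\[
\tfrac12c_1wk^{-1/2}\,d_S(s_i,s_j).
\]
This loss cannot exceed $3\delta$, and so $d_S(s_i,s_j)\le6Aw/c_1$. Choose $J>6A/c_1$. By \eqref{eq:chain}, each passage has $|i-j|\le2J$. Thus there are at least $N/(2J)$ passages, and each loses a height of at least $c\delta$.

All of this height must be regained. By \eqref{eq:rise}, that takes arclength at least $cN\delta/\eps_k$. Different layers have disjoint time intervals, so the total arclength is at least
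\[
c\,\frac{k^{-2}}{\delta}\cdot\frac{N\delta}{\eps_k}\ge c_3\,2^{k(n+3)}.
\]
Hence $m_c(L)-1\ge\eps_k=c\,2^{-4k}k^{-2}$ whenever $L<c_32^{k(n+3)}$. Taking the least such $k$ proves the lemma.
\end{proof}

\begin{theorem}[General Version]\label{thm:general}
Let $f:\R^n\to\R^n$ be $C^2$, with a hyperbolic attracting rest point whose basin is not all of $\R^n$. Assume that the basin is bounded or that $f$ is dissipative. Then there is $C>0$ such that the threshold speed of $\dot x=f(x+\lambda(t))$ satisfies
\[
e^{-CL}\le m_c(L)-\mu\le C\,L^{-4/(n+3)}\qquad\text{for large }L.
\]
For every $n$ there is such an $f$ with $m_c(L)-\mu=L^{-4/(n+3)+o(1)}$. For every $n\ge2$ there is a polynomial such $f$ with $m_c(L)-\mu\le e^{-cL}$ for large $L$.
\end{theorem}

\begin{proof}
The lower bound is Proposition \ref{prop:basic}(c). The upper bound follows from Lemma \ref{lem:time} and Proposition \ref{prop:basic}(a). The first example is given by Lemma \ref{lem:sharp}. The second is Example \ref{ex:planar}, as extended in the proof of Theorem \ref{thm:gradient}.
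\end{proof}

\begin{remark}
Lemma \ref{lem:time} turns safety over a finite horizon into safety for all time. Suppose that $M\le2\mu$ and that there is no escape of speed at most $M$ and duration at most $t$. Then no forcing of speed below $M-Ct^{-4/(n+3)}$ induces tipping, however long it lasts.
\end{remark}

\begin{remark}
For $n\ge2$ the vector field of Lemma \ref{lem:sharp} is only $C^2$, and we do not determine the best exponent for smoother fields. We also leave open whether the two laws of Theorem \ref{thm:gradient} are the only generic ones for vector fields that are not gradients.
\end{remark}

\end{document}
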